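# Online Transportation with Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online transportation problem of Rajkumar and Agarwal (2014), one repeatedly chooses an integer plan for shipping goods from $m$ suppliers to $n$ consumers, and then sees the cost of every route. With this feedback, only the vertices of the transportation polytope are needed. We ask what the other plans are worth when *only the routes in use reveal their costs*. For each $k\ge0$, we allow the learner the integer plans on faces of dimension at most $k$. We determine the minimax expected regret against an oblivious adversary up to universal constant factors, for every $k$, all positive integer supplies and demands, and every horizon $T\ge\max(m,n)$. We do the same for full information. When $q$ units are spread evenly and $2\le m\le n$, the rate is
$$q\sqrt{T\Big(\ln m+\frac{mn}{\min(q,\,n+k)}\Big)}.$$
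Thus every learner confined to vertices has regret $\Omega(q\sqrt{mT})$, while at large volumes the other plans recover the full-information rate. The upper bounds come from mirror descent with a low-variance decomposition step. The lower bounds use an inequality limiting how much the spanning forests underlying the vertices can reveal.

## 1 Introduction

Online combinatorial decision problems are usually studied with decisions represented as Boolean vectors [3, 4]. This setting has been extended in two directions. Audibert et al. [2] keep Boolean vectors and treat *semi-bandit* feedback, in which one sees only the losses of the coordinates one uses. Rajkumar and Agarwal [1] keep full information and treat general vector representations. Their main application is online transportation, where the decisions are all nonnegative integer matrices with given row and column sums.

This application has a feature that no Boolean space has: a decision can be a convex combination of other decisions. Under full information such decisions are redundant, and the algorithm of [1] plays only vertices. A shipper, however, often learns the cost of a route only by using it. A vertex uses fewer than $m+n$ routes, whereas an interior plan uses all $mn$. It is therefore natural to ask *how far from the vertices one must go in order to learn at the best possible rate.*

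We answer this question for all positive integer supplies and demands, with all routes available and $T\ge\max(m,n)$. Up to universal constants, the minimax regret is a sum of three terms. The first is the full-information regret. The second arises because observing a route takes a whole unit of the commodity. The third is the cost of staying on faces of dimension at most $k$. Decision spaces with the same polytope can therefore have polynomially different regret. To our knowledge, matching bounds for general supplies and demands were not previously available, even under full information.

Section 2 gives background, and Section 3 states the rates with examples. Section 4 gives a semi-bandit algorithm for general combinatorial spaces, which Section 5 applies to transportation. Section 6 proves the lower bounds.

## 2 Preliminaries and Background

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbols $\lesssim$ and $\asymp$ hide universal constant factors. The Bregman divergence of a convex function $F$ is denoted $B_F$.

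**Transportation Polytopes.** Let $m,n\ge2$, and let $a\in\mathbb Z^m$ and $b\in\mathbb Z^n$ have positive entries and common sum $q$. Let $\mathcal T$ be the polytope of nonnegative matrices with row sums $a$ and column sums $b$. A *plan* is an integer point of $\mathcal T$, and a *route* is a pair $e=(i,j)$, viewed as an edge of $K_{m,n}$. After transposing and relabeling, we assume that $a_1$ is the largest of all the supplies and demands. Set
$$u_{ij}=\min(a_i,b_j),\qquad \mathcal R=\{2,\dots,m\}\times[n],\qquad \sigma=q-a_1 .$$
Every $x\in\mathcal T$ satisfies $x_e\le u_e$ and $\sum_{e\in\mathcal R}x_e=\sigma$. We use three standard facts (see [13, 14]).

- **(F1)** A nonnegative matrix with row sums at most $a$ and column sums at most $b$ is dominated entrywise by a point of $\mathcal T$.
- **(F2)** The intersection of $\mathcal T$ with a box having integer bounds has integer vertices.
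- **(F3)** The dimension of the smallest face containing $x\in\mathcal T$ is the *cycle rank* of its support, that is, the number of support edges outside a spanning forest of the support.

**Problem Setup.** For an integer $k\ge0$, let $\mathcal C_k$ be the set of plans lying on faces of dimension at most $k$. These plans use a forest and at most $k$ further routes. Thus $\mathcal C_0$ is the vertex set, and $\mathcal C_k$ contains all plans once $k\ge(m-1)(n-1)$.

---

**For** $t=1,\dots,T$:

- Choose $Q^t\in\mathcal C_k$, possibly at random.
- Pay $Q^t\cdot\ell^t$, where $\ell^t\in[0,1]^{m\times n}$.
- Observe $\ell^t_e$ for the routes with $Q^t_e>0$.

---

Figure 1: Online transportation with semi-bandit feedback.

The adversary is oblivious: it fixes the costs before play begins. The regret is
$$R_T=\sum_t Q^t\cdot\ell^t-\min_{x\in\mathcal T}\sum_t x\cdot\ell^t .$$
The minimum is attained at a vertex, so the benchmark is the same for every $k$. Let $V_T(k)$ be the infimum over learners of the worst-case value of $\mathbf E[R_T]$. Let $V_T^{\rm full}$ be the corresponding value when all plans are allowed and all costs are observed. Clearly $V_T(k)\ge V_T^{\rm full}$.

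**LDOMD and OSMD.** Low-dimensional online mirror descent (LDOMD) [1] updates a point of the polytope and uses a *decomposition step* to draw a decision with that mean. It gives $V_T^{\rm full}\lesssim q\sqrt{T\ln\max(mn,q)}$. Online stochastic mirror descent (OSMD) [2] has semi-bandit regret $O(\sqrt{MdT})$ for Boolean vectors with $M$ ones in dimension $d$. Encoding each entry of a plan in unary therefore gives
$$V_T(k)\lesssim\sqrt{qT\textstyle\sum_e u_e}.\tag{1}$$

**Side Observations.** In the unary encoding, using one unit of a route reveals the cost of all its units. This is a case of semi-bandit feedback with side observations [5]. The closest work we know is that of Wen [6], who obtains regret $\widetilde\Theta(M\sqrt T+\sqrt{\alpha MT})$ for choosing $M$-subsets under a feedback graph with independence number $\alpha$. Wen also shows that sampling with the correct mean is not enough for optimal regret. Seldin et al. [7] interpolate between bandits and experts by limiting the number of observations, and Lattimore et al. [8] give lower bounds for rankings. These results do not address general supplies and demands, or decisions that are not vertices.

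## 3 Minimax Rates

For a family $h=(h_e)$ of functions $h_e:[0,u_e]\to\mathbb R_+$, let
$$\Gamma(h)=\max_{x\in\mathcal T}\sum_{e\in\mathcal R}h_e(x_e).$$
Let $w_e(y)=y\sqrt{1+\ln(u_e/y)}$, which is concave and increasing on $[0,u_e]$. Define
$$W=\Gamma(w),\qquad S=\Gamma(\sqrt{\cdot}\,),\qquad U_k=\max_{x\in\mathcal T}\ \min_{s\ge0,\ \sum_e s_e\le k}\ \sum_{e\in\mathcal R}\frac{x_e}{\sqrt{x_e/u_e+s_e}},$$
where terms with $x_e=0$ are zero. To interpret $U_k$, note that any random plan with mean $x$ observes route $e$ with probability at least $x_e/u_e$. The vector $s$ distributes $k$ further observations among the routes.

**Theorem 1** (Minimax regret for online transportation). *For all $a,b$ as in Section 2, all $k\ge0$, and all $T\ge\max(m,n)$,*
$$V_T^{\rm full}\asymp W\sqrt T,\qquad V_T(k)\asymp(W+S+U_k)\sqrt T .$$
*The upper bounds hold for all $T\ge1$.*

We always have $W\ge\sigma$ and $S\le\sqrt{mn\sigma}$. For $k\ge1$, a uniform $s$ gives $U_k\le\sigma\sqrt{mn/k}$. Hence, if all plans are allowed and $\sigma\ge mn$, semi-bandit feedback costs only a constant factor, whatever the shape of $a$ and $b$.

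The calculations for the following examples are in Appendix A.

**Example 1** (Uniform supplies and demands). *Let $m\le n$, $a_i=q/m$, and $b_j=q/n$. Then $V_T^{\rm full}\asymp q\sqrt{T\ln m}$ and*
$$V_T(k)\asymp q\sqrt{T\Big(\ln m+\frac{mn}{\min(q,\,n+k)}\Big)}.$$
*For $k=0$ this is $q\sqrt{mT}$, the same order as (1). The full-information rate is attained exactly when $\min(q,n+k)\gtrsim mn/\ln m$.*

**Example 2** (One small supplier). *Let $a=((n-1)r,\,r)$ and $b=(r,\dots,r)$, so that the decision is how to divide $r$ units among $n$ consumers. Then*
$$V_T(k)\asymp r\sqrt{T\Big(\ln n+\frac{n}{\min(r,\,k+1)}\Big)}.$$
*This runs from the bandit rate to the experts rate, as in prediction with limited advice [7].*

**Example 3** (Power-law supplies and demands). *Let $m=n$ and $a_i=b_i=\lceil q_0\,i^{-5/4}\rceil$, where $q_0\ge n^2$. Then $V_T^{\rm full}\asymp q\sqrt T$ and*
$$V_T(k)\asymp q\sqrt{T\Big(1+\frac{n^{3/2}}{n+k}\Big)}.$$
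*The bound (1) is of order $qn^{3/8}\sqrt T$, and the best learner using vertices achieves $qn^{1/4}\sqrt T$. Plans using $O(n^{3/2})$ of the $n^2$ routes achieve $q\sqrt T$.*

## 4 LDOMD with Semi-Bandit Feedback

We first work in a general combinatorial space. Let $\mathcal C$ be finite, and let $\phi:\mathcal C\to\prod_{e=1}^d[0,u_e]$ have no identically zero coordinate. Write $\mathcal X=\mathrm{conv}(\phi(\mathcal C))$. Choosing $c$ costs $\phi(c)\cdot\ell^t$, where $\ell^t\in[0,1]^d$, and reveals $\ell^t_e$ whenever $\phi_e(c)>0$.

Call a family $h$ *admissible* if each $h_e(y)/y^{1/2}$ is nondecreasing, each $h_e(y)/y^{2/3}$ is nonincreasing, and $h_e(0)=0$. Sums and minima of admissible families are admissible. A decomposition step has *spread* $h$ if, given $x\in\mathcal X$ with positive coordinates, it returns a random $c\in\mathcal C$ with
$$\mathbf E[\phi(c)]=x,\qquad \mathrm{Var}(\phi_e(c))\le h_e(x_e)^2\quad\text{for all }e.$$

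We build the regularizer from the spread. Let $F(x)=\sum_ef_e(x_e)$, where
$$f_e''(y)=\frac1{w_e(y)}+\frac{h_e(y)}{y^2},\qquad f_e'(u_e)=0,\qquad f_e(0)=0.\tag{2}$$
The first term is of the root-logarithmic type used for experts by Negrea et al. [9]. For $h_e(y)=\sqrt y$, the second gives the square-root regularizer of OSMD [2].

---

**Algorithm** Semi-Bandit LDOMD

**Input:** A decomposition step with admissible spread $h$.

**Initialize:** $F$ as in (2), $\eta=1/\sqrt T$, and $x^1=\operatorname{argmin}_{x\in\mathcal X}F(x)$.

**For** $t=1,\dots,T$:

- Draw $c^t$ by applying the decomposition step to $x^t$, and play it.
- Set $\hat\ell^t_e=\ell^t_e\,\phi_e(c^t)/x^t_e$ for each $e$.
- Set $x^{t+1}=\operatorname{argmin}_{x\in\mathcal X}\ \eta\,\hat\ell^t\cdot x+B_F(x,x^t)$.

---

Figure 2: LDOMD with semi-bandit feedback. We assume that the convex programs are solved exactly.

The next lemma collects the properties of $F$ and the usual mirror descent inequality. It is proved in Appendix B.

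**Lemma 2** (Properties of the regularizer). *Each $f_e$ is convex and nonincreasing, and*
$$0\le-f_e\le4w_e+6h_e,\qquad \frac1{f_e''(y)}\le w_e(y),\qquad\frac{h_e(y)^2}{y^2f_e''(y)}\le h_e(y).\tag{3}$$
*The iterates have positive coordinates. If $z^t\ge0$ and $(z^t-\hat\ell^t)\cdot x$ is constant over $x\in\mathcal X$, then for all $x\in\mathcal X$,*
$$\sum_t\hat\ell^t\cdot(x^t-x)\le\frac{\max_{\mathcal X}F-\min_{\mathcal X}F}{\eta}+\frac\eta2\sum_t\sum_e\frac{(z_e^t)^2}{f_e''(x_e^t)}.\tag{4}$$

**Theorem 3** (Regret bound for semi-bandit LDOMD). *With a decomposition step of admissible spread $h$,*
$$\mathbf E[R_T]\le7\sqrt T\ \max_{x\in\mathcal X}\sum_{e=1}^d\big(w_e(x_e)+h_e(x_e)\big).$$

*Proof.* Given the past, $\hat\ell^t$ has mean $\ell^t$, and
$$\mathbf E\big[(\hat\ell^t_e)^2\big]\le1+h_e(x_e^t)^2/(x_e^t)^2.\tag{5}$$
So for the best fixed $x$, the left side of (4) has expectation $\mathbf E[R_T]$. Take $z^t=\hat\ell^t$, and let $G$ be the maximum in the statement. By (3), the range of $F$ is at most $6G$. By (3) and (5), each inner sum in (4) has expectation at most $G$. ∎

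For example, suppose $\|\phi(c)\|_1\le M$ and every $x\in\mathcal X$ is a mixture of decisions obtained by rounding its coordinates up or down. Then the spread is $\sqrt y$, and Theorem 3 with $u_e=M$ gives
$$\mathbf E[R_T]\le7M\sqrt{T(1+\ln d)}+7\sqrt{MdT}.$$
This applies to the integer points of a transportation polytope, and to those of the base polytope of a monotone integer-valued submodular function [14].

## 5 Application to Online Transportation

We now construct a decomposition step that stays in $\mathcal C_k$. For $\lambda\in(0,\infty]$, let
$$g^\lambda_e(y)=\min\big\{\sqrt{u_ey},\ (\lambda y^2)^{1/3}\big\}.$$
This family is concave and admissible. The quantity $\Gamma(g^\lambda)$ is positive and nondecreasing in $\lambda$, while $\Gamma(g^\lambda)/\lambda^{1/3}$ is nonincreasing. Hence $\Gamma(g^\lambda)/\lambda$ decreases continuously from $\infty$ to $0$.

For $k\ge1$, fix $\lambda$ so that $\Gamma(g^\lambda)=k\lambda$. For $k=0$, take $\lambda=\infty$. Write $g=g^\lambda$ and $H=\Gamma(g)$, and note that
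$$\frac{y^2}{g_e(y)^2}=\max\Big\{\frac y{u_e},\ \Big(\frac y\lambda\Big)^{2/3}\Big\}.\tag{6}$$
For $x\in\mathcal T$, let $A(x)=\{e\in\mathcal R:g_e(x_e)<\sqrt{u_ex_e}\}$. This set is empty when $k=0$. For $k\ge1$,
$$\sum_{e\in A(x)}\frac{x_e^2}{g_e(x_e)^2}=\sum_{e\in A(x)}\frac{g_e(x_e)}\lambda\le k.\tag{7}$$

**Lemma 4** (A separable form of $U_k$). $H/4\le U_k\le H$.

*Proof.* For $k=0$ we have $U_0=H$, so let $k\ge1$. Given $x$, take $s_e=x_e^2/g_e(x_e)^2$ on $A(x)$ and $s_e=0$ elsewhere. This is feasible by (7), and it makes each term at most $g_e(x_e)$. Thus $U_k\le H$.

Conversely, let $x$ attain $H$ and let $s$ be feasible. Routes with $s_e>2(x_e/\lambda)^{2/3}$ have $g_e(x_e)\le\lambda s_e/2$, so they contribute at most $H/2$ to $H$. For every other route, (6) shows that its term in $U_k$ is at least $g_e(x_e)/\sqrt3$. ∎

---

**Algorithm** Decomposition Step for $\mathcal C_k$

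**Input:** $x\in\mathcal T$ with positive entries.

1. Let $A=A(x)$, and set $v_e=x_e+g_e(x_e)^2/x_e$ for $e\in A$.
2. Draw a random vertex $Y$, with mean $x$, of the polytope
$$\mathcal D=\Big\{Y\in\mathcal T:\ Y_e\le v_e\ \ \forall e\in A,\ \ \sum_{e\in A}\frac{Y_e}{v_e}=\sum_{e\in A}\frac{x_e}{v_e}\Big\}.$$
3. Draw a random vertex $Q$, with mean $Y$, of $\{Q\in\mathcal T:\lfloor Y\rfloor\le Q\le\lceil Y\rceil\}$.

**Output:** $Q$.

---

Figure 3: The decomposition step. Both draws are Carathéodory decompositions in polytopes with $O(mn)$ constraints. Step 3 is standard dependent rounding [10].

**Lemma 5** (Spread of the decomposition step). *The output lies in $\mathcal C_k$ and has mean $x$. The step has spread $h_e(y)=\sqrt y+g_e(y)$ for $e\in\mathcal R$, and $h_{1j}(y)=\sqrt{b_jy}$ in the first row.*

*Proof.* We have $x\in\mathcal D$, so the draws are well defined and $\mathbf E[Q]=x$. By (F2), $Q$ is integral, and its support is contained in that of $Y$. It therefore suffices to bound the cycle rank of the support of $Y$.

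If $A$ is empty, then $Y$ is a vertex of $\mathcal T$. Otherwise (7) gives $\sum_{e\in A}x_e/v_e<k$, so at most $k-1$ routes have $Y_e=v_e$. The rest of the support has cycle rank at most one. If it did not, it would support a nonzero matrix with zero row and column sums that preserves the extra equation, and $Y$ would not be a vertex. The total cycle rank is thus at most $k$, and $Q\in\mathcal C_k$ by (F3).

A variable in $[0,v]$ with mean $y$ has variance at most $y(v-y)$. Using $v=v_e$ on $A$ and $v=u_e$ on $\mathcal R\setminus A$ gives $\mathrm{Var}(Y_e)\le g_e(x_e)^2$. Rounding adds variance at most $\mathbf E[Y_e]=x_e$. In the first row, use $Q_{1j}\in[0,b_j]$. ∎

**Proof of the upper bounds in Theorem 1.** Run Figure 2 with the step in Figure 3, and let $G=\Gamma(w+h)\ge\sigma$. Theorem 3 would give a sum over all routes. We show that the first row can be left out, which matters when one supplier holds most of the commodity.

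Since $u_{1j}=b_j$, convexity and (3) give
$$0\le f_{1j}(y)-f_{1j}(b_j)\le10(b_j-y).$$
Also $\sum_j(b_j-x_{1j})=\sigma$ on $\mathcal T$. The range of $F$ is therefore at most $6G+10\sigma$.

On trial $t$, each column with $x^t_{1j}\ge b_j/2$ has $\hat\ell^t_{1j}\le2$. Form $z^t$ from $\hat\ell^t$ by subtracting $\hat\ell^t_{1j}$ throughout each such column, and then adding $2$ on $\mathcal R$. Row and column sums are fixed on $\mathcal T$, so $z^t$ is a valid choice in (4).

For $e\in\mathcal R$ we have $0\le z^t_e\le\hat\ell^t_e+2$. By (5), $\mathbf E[(z_e^t)^2]\le9+h_e(x_e^t)^2/(x_e^t)^2$ given the past. By (3), these routes contribute at most $9G$ to the expected inner sum in (4). In the first row, only columns with $x^t_{1j}<b_j/2$ contribute, each at most $2b_j\le4(b_j-x^t_{1j})$. Their total is at most $4\sigma$. Hence
$$\mathbf E[R_T]\le\sqrt T\Big(6G+10\sigma+\frac{9G+4\sigma}2\Big)\le23G\sqrt T\le23(W+S+4U_k)\sqrt T.$$

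Under full information, use $\hat\ell^t=\ell^t$, $h=0$, and any decomposition step. Inequality (5) still holds, and the same argument gives $23W\sqrt T$. ∎

## 6 Lower Bounds

### 6.1 What a Forest Can Reveal

A vertex may ship far less than $u_e$ along some of its routes, so a route can be observed much more often than $x_e/u_e$ suggests. The next lemma shows that, in aggregate, this gains only a constant factor. Call a forest in $K_{m,n}$ *feasible* if it contains the support of a point of $\mathcal T$.

**Lemma 6** (Forest inequality). *Let $\mathcal F$ be any random feasible forest, and let $o'_e=\mathbf P(e\in\mathcal F)$. Then*
$$\sum_{e\in\mathcal R}g_e(u_eo'_e)\le7H.$$

*Proof.* **Step 1: dual prices.** For $u,p\ge0$, define
$$\psi(u,p)=\max_{0\le y\le u}\Big(\min\{\sqrt{uy},(\lambda y^2)^{1/3}\}-py\Big).$$
The expression being maximized is jointly concave in $(u,y)$. Thus $\psi(\cdot,p)$ is concave, and it is also nonnegative and nondecreasing.

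By (F1), $H$ is the maximum of $\sum_{e\in\mathcal R}g_e(y_e)$ over $y\in\prod_{e\in\mathcal R}[0,u_e]$ with row sums at most $a_i$ and column sums at most $b_j$. These sum constraints are strictly feasible. Lagrangian duality therefore gives multipliers $\mu_i,\nu_j\ge0$ that minimize the right side below and satisfy
$$H=\sum_{i\ge2}a_i\mu_i+\sum_jb_j\nu_j+\sum_{(i,j)\in\mathcal R}\psi(u_{ij},\mu_i+\nu_j).\tag{8}$$
Define
$$\rho(z)=\inf_{\mu\ge0}\Big(z\mu+\sum_j\psi\big(\min(z,b_j),\mu+\nu_j\big)\Big).$$
This function is nonnegative, nondecreasing and concave, so $\rho(z)/z$ is nonincreasing. For $i\ge2$, the infimum at $z=a_i$ is attained by $\mu_i$. Hence
$$\mu_i\le\rho(a_i)/a_i,\qquad\sum_{i\ge2}\rho(a_i)\le H.$$

**Step 2: charging along a forest.** Fix a forest $\mathcal F$ containing the support of $X\in\mathcal T$. Root each of its trees, taking row 1 as the root of its tree. We bound $u_{ij}\rho(a_i)/a_i$ for each $(i,j)\in\mathcal F\cap\mathcal R$.

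If row $i$ is the child, this quantity is at most $\rho(a_i)$. Each row has at most one parent, so these edges contribute at most $H$.

If column $j$ is the child, let $D_j$ be the set of rows that are children of $j$. We claim that
$$u_{ij}\frac{\rho(a_i)}{a_i}\le X_{ij}\frac{\rho(a_i)}{a_i}+\sum_{i'\in D_j}\rho(a_{i'}).\tag{9}$$
If some $i'\in D_j$ has $a_{i'}\ge a_i$, the left side is at most $\rho(a_i)\le\rho(a_{i'})$. Otherwise every $i'\in D_j$ satisfies $a_{i'}\rho(a_i)/a_i\le\rho(a_{i'})$, and (9) follows from
$$u_{ij}\le b_j\le X_{ij}+\sum_{i'\in D_j}a_{i'}.$$

The sets $D_j$ are disjoint and avoid row 1, and $\sum_jX_{ij}=a_i$. So the right sides of (9) sum to at most $2H$. We conclude that $\sum_{\mathcal F\cap\mathcal R}u_{ij}\mu_i\le3H$.

For the columns, replace $\rho$ by
$$\kappa(z)=\inf_{\nu\ge0}\Big(z\nu+\sum_{i\ge2}\psi\big(\min(a_i,z),\mu_i+\nu\big)\Big).$$
It has the same monotonicity properties, with $\nu_j\le\kappa(b_j)/b_j$ and $\sum_j\kappa(b_j)\le H$. The same charging with rows and columns exchanged gives $\sum_{\mathcal F\cap\mathcal R}u_{ij}\nu_j\le3H$. Here any roots may be used, since no column is excluded.

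**Step 3: averaging.** By the definition of $\psi$,
$$g_{ij}(u_{ij}o'_{ij})\le\psi(u_{ij},\mu_i+\nu_j)+o'_{ij}u_{ij}(\mu_i+\nu_j).$$
The first terms sum to at most $H$ by (8). The second terms sum to at most $6H$ by Step 2, averaged over $\mathcal F$. ∎

### 6.2 A Baseline Bound

**Lemma 7.** $V_T^{\rm full}\ge\sigma\sqrt T/6$.

*Proof.* Every supply is at most $q-\sigma$. Collecting rows until their total supply first reaches $\sigma/2$ therefore gives a set $I$ with total $a(I)\in[\sigma/2,\,q-\sigma/2]$. Choose a set $J$ of columns in the same way, and let $D$ be the indicator matrix of $I\times J$. By (F1), the range of $D\cdot x$ over $\mathcal T$ has length
$$\min\{a(I),\,b(J),\,q-a(I),\,q-b(J)\}\ge\sigma/2.$$
Let $\ell^t$ be $D$ or its complement according to independent fair signs $\xi_t$. Every learner has expected cost $qT/2$. The expected cost of the best plan is smaller by at least $\frac\sigma4\mathbf E|\sum_t\xi_t|\ge\frac\sigma4\sqrt{T/2}$, by Khintchine's inequality. ∎

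### 6.3 Planting Cheap Routes

We extend the hidden-arm argument of Auer et al. [11] by making each route slightly cheaper at random, independently of the others.

Let $h$ be one of the families $w$, $\sqrt\cdot$ and $g$. Each is concave and satisfies $h_e(y)\le\sqrt{u_ey}$. By (F1), some point of $\mathcal T$ dominates $u/\max(m,n)$. Let $x$ be the midpoint of this point and a maximizer for $\Gamma(h)$. Since $T\ge\max(m,n)$,
$$\sum_{e\in\mathcal R}h_e(x_e)\ge\Gamma(h)/2,\qquad u_e/x_e\le2T.$$
Put $\delta=1/3200$, and for $e\in\mathcal R$ let
$$\epsilon_e=\frac{\delta\,h_e(x_e)}{x_e\sqrt T}\le\delta\sqrt2<\frac14 .$$
Draw independent $Z_e\sim\mathrm{Bernoulli}(x_e/(2u_e))$ for $e\in\mathcal R$. Given $Z$, all costs are independent Bernoulli variables, with mean $\frac12-\epsilon_eZ_e$ on $\mathcal R$ and mean $\frac12$ in the first row.

Fix a learner. Let $\bar Q=\frac1T\sum_tQ^t$, and define
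$$y=\mathbf E[\bar Q]\in\mathcal T,\qquad\alpha_e=\frac{\mathbf E[\bar Q_e\mid Z_e=1]}{u_e}\in[0,1],\qquad\mathcal B=\{e\in\mathcal R:\alpha_e>\tfrac14\}.$$
Thus $\mathcal B$ consists of the routes that the learner uses heavily when they are cheap.

**Lemma 8** (Regret on the planted instance).
$$\mathbf E[R_T]\ge\frac{\delta\sqrt T}8\Big(\frac{\Gamma(h)}2-3\sum_{e\in\mathcal B}h_e(x_e)\Big).$$

*Proof.* We build a comparator by letting the cheap routes share capacity, as in contention resolution for matchings [12]. For $(i,j)\in\mathcal R$, set
$$N_{ij}=\sum_{j'\ne j}\frac{u_{ij'}Z_{ij'}}{a_i}+\sum_{i'\ne1,i}\frac{u_{i'j}Z_{i'j}}{b_j},\qquad X_{ij}=\frac{u_{ij}Z_{ij}}{1+N_{ij}}.$$
Since $1+N_{ij}\ge\sum_{j'}u_{ij'}Z_{ij'}/a_i$, row $i$ of $X$ sums to at most $a_i$. Likewise column $j$ sums to at most $b_j$. By (F1), $X$ is dominated by a point of $\mathcal T$ that depends only on $Z$.

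The variable $N_e$ is independent of $Z_e$ and has mean at most one. Jensen's inequality gives $\mathbf E[Z_eX_e]\ge x_e/4$. For the learner, $\mathbf E[Z_e\bar Q_e]=x_e\alpha_e/2$. Hence
$$\mathbf E[R_T]\ge\frac T2\sum_{e\in\mathcal R}\epsilon_ex_e\Big(\frac12-\alpha_e\Big)\ge\frac T8\Big(\sum_{e\in\mathcal R}\epsilon_ex_e-3\sum_{e\in\mathcal B}\epsilon_ex_e\Big).$$
Substituting the value of $\epsilon_e$ gives the claim. ∎

**Lemma 9** (Few cheap routes are found). *Suppose either that $h=w$ and the learner has full information, or that $h\in\{\sqrt\cdot,\,g\}$ and the learner plays in $\mathcal C_k$ with semi-bandit feedback. Then*
$$\sum_{e\in\mathcal B}h_e(x_e)\le\Gamma(h)/20+53\sigma .$$

*Proof.* Fix $e\in\mathcal R$. Let $P_0$ and $P_1$ be the laws of the learner's plans and observations given $Z_e=0$ and $Z_e=1$. Since $\mathbf P(Z_e=0)\ge\frac12$, we have $\mathbf E_{P_0}[\bar Q_e]\le2y_e$.

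The KL divergence between Bernoulli laws with means $\frac12$ and $\frac12-\epsilon_e$ is at most $4\epsilon_e^2$ in either direction. Condition on the other coordinates of $Z$, apply the chain rule, and average using convexity of the divergence. For $\theta\in\{0,1\}$, this gives
$$\mathrm{KL}(P_\theta\|P_{1-\theta})\le4\epsilon_e^2\,\mathbf E_{P_\theta}[\text{number of observations of }e].\tag{10}$$

**Case 1: full information.** Let $\Lambda=1+\ln(u_e/x_e)\ge1$. Then (10) gives $\mathrm{KL}(P_1\|P_0)\le4\delta^2\Lambda$. The Donsker–Varadhan inequality states that
$$\mathbf E_{P_1}[\zeta]\le\mathrm{KL}(P_1\|P_0)+\ln\mathbf E_{P_0}[\exp\zeta].$$
Apply it to $\zeta=\Lambda\bar Q_e/(2u_e)$. By convexity, $\exp\zeta\le1+(\bar Q_e/u_e)\exp(\Lambda/2)$, so
$$\alpha_e\le8\delta^2+\frac{4y_e\exp(\Lambda/2)}{u_e\Lambda}.$$
For $e\in\mathcal B$, this forces $y_e>u_e\Lambda\exp(-\Lambda/2)/32$. Therefore
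$$w_e(x_e)=u_e\sqrt\Lambda\exp(1-\Lambda)\le32\exp(1/2)\,y_e\le53y_e .$$
The sum over $\mathcal B$ is at most $53\sigma$.

**Case 2: semi-bandit feedback.** Let $o_e=\frac1T\sum_t\mathbf P(Q_e^t>0)$. Then (10) gives $\mathrm{KL}(P_0\|P_1)\le8\epsilon_e^2To_e$, and Pinsker's inequality yields
$$\alpha_e\le2y_e/u_e+2\epsilon_e\sqrt{To_e}.$$
Put $L=1/(16\delta)=200$. Every $e\in\mathcal B$ satisfies either $y_e>u_e/16$ or
$$o_e>L^2x_e^2/h_e(x_e)^2.\tag{11}$$
Routes of the first kind have $h_e(x_e)\le u_e\le16y_e$, so they contribute at most $16\sigma$. It remains to treat those satisfying (11).

Suppose $h=\sqrt\cdot$. Since plans are integral, $y_e\ge o_e>L^2x_e$. These routes therefore contribute at most $\sum_{e\in\mathcal R}\sqrt{y_e}/L\le S/L$.

Suppose $h=g$. The support of $Q^t$ contains the support of a vertex. Extend the latter to a spanning forest of the support of $Q^t$. This forest is feasible, and by (F3) it omits at most $k$ of the routes in use. Averaging over trials, we can write $o=o'+o''$, where $o'$ is as in Lemma 6, $o''\ge0$, and $\sum_eo''_e\le k$. By (6) and (11), one of the following holds.

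- We have $u_eo'_e>\frac12L^2x_e$. Since $g_e(y)/\sqrt y$ is nondecreasing, $g_e(x_e)\le\sqrt2\,g_e(u_eo'_e)/L$. By Lemma 6, these routes contribute at most $7\sqrt2H/L$.
- We have $k\ge1$ and $o''_e>\frac12L^2(x_e/\lambda)^{2/3}$. Then $g_e(x_e)\le2\lambda o''_e/L^2$. These routes contribute at most $2\lambda k/L^2=2H/L^2$.

Finally, $7\sqrt2/L+2/L^2<1/20$. ∎

**Proof of the lower bounds in Theorem 1.** Let $V=V_T^{\rm full}$ if $h=w$, and $V=V_T(k)$ otherwise. Lemmas 8 and 9 give
$$V\ge\frac{\delta\sqrt T}8\Big(\frac{\Gamma(h)}3-159\sigma\Big).$$
Lemma 7 gives $\sigma\sqrt T\le6V$, so $\Gamma(h)\sqrt T\lesssim V$. Thus $V_T^{\rm full}\gtrsim W\sqrt T$ and $V_T(k)\gtrsim\max(S,H)\sqrt T$. The theorem follows from $V_T(k)\ge V_T^{\rm full}$ and $H\ge U_k$. ∎

## 7 Conclusion

For $T\ge\max(m,n)$, we have determined the minimax regret of online transportation up to universal constants, under full information and under semi-bandit feedback on faces of every dimension. With semi-bandit feedback the polytope alone no longer determines the regret, and the variance of the decomposition step accounts for the difference. Theorem 3 applies to any nonnegative representation, but our lower bounds use the fact that every partial shipment can be completed. We leave open the corresponding rates for networks with forbidden routes, where this fact fails.

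## A Supplement to Section 3 (Examples)

Each term $x/\sqrt{x/u+s}$ is concave in $x$, convex in $s$, and increasing in $x$ and $u$. In Examples 1 and 2, symmetry therefore lets us take $x$ and $s$ constant on $\mathcal R$.

**Example 1.** Here $\sigma=q(m-1)/m$, $u_e=q/n$, and $x_e=q/(mn)$. Hence
$$W=\sigma\sqrt{1+\ln m},\qquad S=\sigma\sqrt{mn/q},\qquad U_k=\sigma\Big(\frac1m+\frac k{(m-1)n}\Big)^{-1/2}.$$

**Example 2.** Here $u_e=r$ and $x_e=r/n$. Hence
$$W=r\sqrt{1+\ln n},\qquad S=\sqrt{rn},\qquad U_k=r\sqrt{n/(k+1)}.$$

**Example 3.** Here $\sigma\asymp q\asymp q_0$, so $W\gtrsim q$ and $S\le n\sqrt q\lesssim q$. The $2N-1$ routes with $\max(i,j)=N$ have $u_{ij}=a_N$ and carry at most $2a_N$ units in total. By Jensen's inequality,
$$W\le\sum_N2a_N\sqrt{1+\ln N}\lesssim q,\qquad U_k\le U_0\le\sum_N2a_N\sqrt N\lesssim qn^{1/4},$$
and for every $x\in\mathcal T$,
$$\sum_ex_e^{2/3}\le\sum_N2N^{1/3}a_N^{2/3}\lesssim q^{2/3}n^{1/2}.$$
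For $k\ge1$, taking $s_e$ proportional to $x_e^{2/3}$ gives $U_k\lesssim qn^{3/4}/\sqrt k$.

Conversely, (F1) provides $x\in\mathcal T$ with all entries at least $a_n/n$, and $u_e\ge a_n$ for every route. Monotonicity and convexity in $s$ give
$$U_k\ge(n-1)a_n\Big(\frac1n+\frac k{n(n-1)}\Big)^{-1/2}\gtrsim\frac{qn^{3/4}}{\sqrt{n+k}}.$$
Finally, $\sum_eu_e=\sum_N(2N-1)a_N\asymp qn^{3/4}$, which gives the stated order of (1).

## B Supplement to Section 4 (Proof of Lemma 2)

Drop the subscript $e$, and let $\Lambda(y)=1+\ln(u/y)$. Then
$$w'=\sqrt\Lambda-\frac1{2\sqrt\Lambda}\ge\frac{\sqrt\Lambda}2.$$
Together with admissibility, this shows that $f''$ is positive and nonincreasing. Integrating (2), and using $h(s)\le h(y)(s/y)^{2/3}$ for $s\ge y$, gives
$$2\big(\sqrt{\Lambda(y)}-1\big)\le-f'(y)\le2\sqrt{\Lambda(y)}+3h(y)/y.$$
Integrate the upper bound from $0$ to $y$, using $h(s)\le h(y)\sqrt{s/y}$ for $s\le y$. This yields $0\le-f(y)\le4w(y)+6h(y)$. The other two inequalities in (3) follow directly from (2).

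The lower bound shows that $f'(0+)=-\infty$. Since $\mathcal X$ contains a point with positive coordinates, all iterates have positive coordinates.

Replacing $\hat\ell^t$ by $z^t$ changes neither the update nor the left side of (4). First-order optimality of $x^{t+1}$ gives
$$\eta z^t\cdot(x^t-x)\le B_F(x,x^t)-B_F(x,x^{t+1})+\sum_e\Big(\eta z^t_e(x^t_e-x^{t+1}_e)-B_{f_e}(x_e^{t+1},x_e^t)\Big).$$
A term of the last sum is nonpositive if $x_e^{t+1}\ge x_e^t$. Otherwise, since $f_e''$ is nonincreasing,
$$B_{f_e}(x_e^{t+1},x_e^t)\ge\tfrac12f_e''(x_e^t)(x_e^t-x_e^{t+1})^2,$$
so the term is at most $\eta^2(z_e^t)^2/(2f_e''(x_e^t))$. Summing over $t$ and using $B_F(x,x^1)\le F(x)-F(x^1)$ proves (4). ∎
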